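# A Convex Safety Constraint Can Make Robust Adaptive Control of a Stable Linear Plant Impossible

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without disturbances, triggered batch identifiers remove the effect of unknown parameters from safety-critical control. We show that under disturbances no method can do so in general, even for linear plants with convex safe sets. We give a stable seven-state linear plant with one unknown angle, and a smooth concave Control Barrier Function valid for every angle. When the angle is known, an explicit feedback is safe and input-to-state stabilizing. Suppose the angle is only known to lie in an arc, however short, and the disturbance bound is positive, however small. Then from some interior initial state no deterministic causal controller is safe for all time. Within the family of constraints containing this example, safe bounded control is lost at exponential growth of the constraint, and we find the critical rate up to an absolute factor. In contrast, let the safe set be convex and within bounded distance of its recession cone, as every polyhedron is. Then one safety-triggered controller with unconstrained inputs keeps safe and bounded every linear plant that satisfies a relative-degree-one condition and could be kept so, at every disturbance level, with a known model.

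## 1. Introduction

Control Barrier Functions (CBFs) encode safety constraints, and Control Lyapunov Functions (CLFs) encode control objectives. When the two conflict, safety is given priority (Ames et al., 2017). Adaptive versions of this design protect against parameter errors by tightening the constraint (Taylor and Ames, 2020; Lopez et al., 2021).

Shen et al. (2024) avoid the tightening by using the Batch Least-Squares Identifier (BaLSI) of Karafyllis and Krstic (2018) and Karafyllis et al. (2020). Their estimate changes finitely many times, and afterwards the unknown parameters have no effect. They need neither a parameter bound nor persistent excitation. This suggests a general principle: *if a common CBF is available and each plant can be kept safe and bounded when its parameters are known, then the same can be done when they are unknown.* The BaLSI results assume that there is no disturbance. We ask whether the principle survives one.

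The existing evidence is favourable. Unconstrained linear plants can be stabilized with almost no prior information (Mårtensson, 1985; Fu and Barmish, 1986). Strict-feedback systems admit robust adaptive controllers with no bounds on parameters or disturbances (Karafyllis et al., 2024). On compact safe sets, triggered learning gives safety with high probability under large uncertainty (Lederer et al., 2024; Capone et al., 2025). The classical impossibility theorems concern nonlinear plants in discrete time or under sampling (Guo, 1997; Xue and Guo, 2002; Liu, 2026).

Nevertheless, the principle fails for linear time-invariant plants with convex safe sets and exact, continuous state measurement. The contributions are as follows.

- **Impossibility (Theorem 1).** We construct a stable linear plant with one unknown angle, a common quadratic CLF and a common concave CBF. Each known angle admits a safe input-to-state stabilizing feedback. Yet for every arc of angles and every positive disturbance bound, there is an initial state from which every deterministic causal controller fails. Some closed-loop solution leaves the safe set or ceases to exist.
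- **The threshold for this plant (Theorems 1 and 2).** Let $\Lambda$ be the exponential growth rate of the constraint and $D$ the known disturbance bound. If $\Lambda D\ge800$, no controller is both safe and bounded from all interior initial states. If $\Lambda D\le1/70$, or if $D=0$, a triggered batch identifier achieves both.
- **Safe sets for which the principle holds (Theorem 3).** Let the safe set be convex and within bounded distance of its recession cone. One controller then serves every linear plant that satisfies a relative-degree-one condition and could be served, at every disturbance level, with a known model. It uses no information on the system matrices or the disturbance bound.

Section 2 formulates the problem and Section 3 describes the controllers. Section 4 contains the results and their proofs. Section 5 gives examples, and Section 6 concludes.

**Notations.** $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. $\mathbb B$ is the closed unit ball and $\mathbb S$ is the unit circle in $\mathbb R^2$. The interior, boundary and convex hull are written $\operatorname{Int}$, $\partial$ and $\operatorname{conv}$. The range and pseudoinverse of a matrix $B$ are $\mathcal R[B]$ and $B^+$. The one-sided derivative of a convex function $W$ at $x$ in the direction $q$ is $W'(x;q)$.

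## 2. Preliminaries and Problem Formulation

Consider the plant

$$\dot x=Ax+Bu+d,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$

where $d$ is a disturbance. The state is measured exactly and the input is unconstrained. The safe set $\mathcal C$ is closed and convex, with $0\in\operatorname{Int}(\mathcal C)$.

### 2.1 Preliminaries

**Definition 1.** A *controller* is any deterministic rule that computes $u(t)$ from the history $x|_{[0,t]}$. Given a controller and a plant, a *$D$-motion* is a locally absolutely continuous function $x$, on an interval $[0,T]$ or $[0,T)$, such that $\|\dot x-Ax-Bu\|\le D$ almost everywhere.

**Definition 2.** A controller is *safe from $x_0$ at level $D$* for a plant if:

- **(S1)** Every $D$-motion from $x_0$ stays in $\mathcal C$ and extends to a $D$-motion on $[0,\infty)$.
- **(S2)** Every $D$-motion from $x_0$ on a compact interval can be continued for a positive time as a solution of (1), under any disturbance $d_0(t)+Gx(t)$ with $d_0$ bounded and measurable and $G$ a constant matrix.

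The controller *serves* the plant at level $D$ if, for every $x_0\in\operatorname{Int}(\mathcal C)$, it is safe from $x_0$ and the $D$-motions from $x_0$ lie in a bounded set.

Condition (S2) asks only for local existence of solutions. It holds for locally Lipschitz dynamic feedback, for sampled-data feedback, and for triggered feedback without Zeno behavior. No limit is placed on memory, gain or probing.

For a safe controller, a motion can be continued under a law $d_0+Gx$ for as long as that law respects the bound $D$. Indeed, a continuation on a bounded interval extends to its end point by (S1), and beyond it by (S2).

### 2.2 Problem Formulation

Suppose that each plant in a family can be served at every level by a controller designed for that plant. The question is whether one controller serves the whole family. Two assumptions will be relevant.

**Assumption 1.** $\mathcal C+\mathcal R[B]=\mathbb R^n$.

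**Assumption 2.** There is $r>0$ such that $\mathcal C\subset\mathcal K+r\mathbb B$, where $\mathcal K=\{x: sx\in\mathcal C\ \text{for all } s\ge0\}$ is the recession cone of $\mathcal C$.

**Remark 1.** Assumption 1 is a relative-degree-one condition. For a half-space $\{h\ge0\}$ with $h$ affine, it says that $B^T\nabla h\neq0$. Assumption 2 holds for polyhedra, compact convex sets, translated closed convex cones, and products of these.

The following plant will show that Assumption 2 cannot be dropped. Its state is $x=(z,y,v)$, where $z\in\mathbb R$, and where $y=(y_0,\bar y)$ and $v=(v_0,\bar v)$ belong to $\mathbb R\times\mathbb R^2$:

$$\begin{aligned}
\dot z&=-z+y_0-\theta^T\bar y+d_z,\\
\dot y&=-y+v+d_y,\\
\dot v&=-v+u+d_v .
\end{aligned} \tag{2}$$

The only unknown is the direction $\theta\in\mathbb S$. The safe set is $\mathcal C=\{h\ge0\}$, with

$$h(x)=2+v_0-\sqrt{\|\bar v\|^2+F(z)^2}. \tag{3}$$

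Here $F$ is smooth, even and convex, with $F(0)=1$. We assume that the limit

$$\Lambda=\lim_{z\to\infty}\frac{\ln F(z)}{z}\in[0,\infty]$$

exists. The main example is $F(z)=e^{z^2}$.

The function $h$ is smooth and concave, and $h(0)=1$. Since $\partial h/\partial v_0=1$, the input can make $\dot h$ arbitrarily large. Thus $h$ is a CBF for every $\theta$ and every disturbance bound. Assumption 1 holds because increasing $v_0$ moves any state into $\mathcal C$.

With $u=0$ and $d=0$,

$$\frac{d}{dt}\|x\|^2\le-2\|x\|^2+2\|y\|\big(\sqrt2|z|+\|v\|\big)\le-(2-\sqrt3)\|x\|^2 .$$

So $\|x\|^2$ is a CLF for every $\theta$, and without the constraint the plant needs no control at all. The CLF and the CBF conflict, because safety requires a large $v_0$ whenever $|z|$ is large.

## 3. Adaptive Safety Controller Design

Section 3.1 gives a controller for (2)–(3). Section 3.2 gives the controller used under Assumption 2.

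### 3.1 Triggered Batch Identifier

For $\vartheta\in\mathbb S$, put $a_\vartheta=(1,\vartheta)$ and $b_\vartheta=(1,-\vartheta)$. These vectors are orthogonal and have norm $\sqrt2$. Define

$$S(z)=F(z)^2-1,\qquad \eta=v-S(z)a_\vartheta,\qquad w=b_\vartheta^Ty .$$

For a constant $\mu>0$, the known-parameter feedback on $\operatorname{Int}(\mathcal C)$ is

$$k_\vartheta(x)=v+S'(z)(w-z)a_\vartheta-N\eta,\qquad N=2+S'(z)^2+\frac{\|\eta\|^2}{\mu^2}+\frac1{h(x)} . \tag{4}$$

It meets the constraint by making $v$ large in the direction $a_\vartheta$. When $\vartheta=\theta$, this direction has no effect on $z$.

Now let $\theta$ be unknown and $D$ known. Take $\mu=D$ if $D>0$, and $\mu=1$ if $D=0$. The parameters consistent with the data up to time $\tau$ form the set

$$\Theta(\tau)=\Big\{\vartheta\in\mathbb S:\ \Big|z(t)-z(s)+\int_s^t(z-y_0+\vartheta^T\bar y)\Big|\le D(t-s)\ \text{ for } 0\le s\le t\le\tau\Big\}.$$

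This set is compact and contains $\theta$. For $D=0$, its constraints are equivalent to those of the BaLSI. For $D>0$, it is a set-membership estimate (Milanese and Vicino, 1991).

Choose any $\hat\theta_0\in\mathbb S$ and set $\tau_0=0$. Let $\tau_1$ be the first time at which $t=1$ or $\|x(t)-x(0)\|=1$. For $i\ge1$, set

$$\begin{aligned}
\hat\theta_i&\in\operatorname*{argmin}_{\vartheta\in\Theta(\tau_i)}\|\vartheta-\hat\theta_{i-1}\|,\\
Y_i&=\operatorname{conv}\big(\mu\mathbb B\cup\{\pm\bar y(t):0\le t\le\tau_i\}\big),\\
\tau_{i+1}&=\inf\{t>\tau_i:\ \bar y(t)\in\partial(4Y_i)\}.
\end{aligned} \tag{5}$$

Ties are broken by a fixed rule. The input on $[\tau_i,\tau_{i+1})$ is $u=k_{\hat\theta_i}(x)$.

### 3.2 Safety Triggered Switching

For a general safe set, let $\gamma(x)=\inf\{s>0:x\in s\mathcal C\}$. This function is convex and globally Lipschitz, and it vanishes on $\mathcal K$. Moreover $\operatorname{Int}(\mathcal C)=\{\gamma<1\}$, so $1-\gamma$ measures the safety margin.

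The controller uses a list of triples $(k_i,M_i,D_i)$, $i=0,1,\dots$, which is specified in the proof of Theorem 3. Each $k_i$ is a locally Lipschitz feedback, and $M_i,D_i\ge1$.

Starting from $\tau_0=0$, apply $u=k_i(x)$ until the first time $\tau_{i+1}$ at which one of the following holds:

$$\begin{aligned}
1-\gamma(x(t))&=\tfrac12\min\{1-\gamma(x(\tau_i)),\tfrac12\},\\
\|x(t)\|&=2M_i\big(e^{-(t-\tau_i)/M_i}\|x(\tau_i)\|+D_i\big).
\end{aligned} \tag{6}$$

The first condition follows the decreasing alarm levels of Shen et al. (2024). The search through a list follows Mårtensson (1985) and Fu and Barmish (1986).

## 4. Stability Analysis

Three lemmas precede the main results. The first shows that (2)–(3) can be served at every level when $\theta$ is known.

**Lemma 1.** *Apply (4) to (2) with $\theta=\vartheta$, $x(0)\in\operatorname{Int}(\mathcal C)$ and $\|d(t)\|\le D'$. Then the solution exists for all time, $h(x(t))$ is bounded away from zero, and the closed loop is input-to-state stable. Moreover,*

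$$\begin{gathered}
\|\eta(t)\|\le D'+\min\big\{e^{-2t}\|\eta(0)\|,\ \mu/\sqrt{2t}\big\},\\
\dot w=-w+b_\vartheta^T(\eta+d_y),\qquad \dot z=-z+w+d_z .
\end{gathered} \tag{7}$$

**Proof.** The equations for $w$ and $z$ follow from (2) and $b_\vartheta^Ta_\vartheta=0$. Also,

$$\dot\eta=-N\eta+d_v-S'(z)d_za_\vartheta .$$

The last two terms have total norm at most $(2+S'(z)^2)D'$. Hence $\rho=\|\eta\|-D'$ satisfies $\dot\rho\le-2\rho-\rho^3/\mu^2$ while it is positive. This proves (7).

The variables $w$ and $z$ are outputs of stable filters driven by $\eta$ and $d$. Further, $v=\eta+S(z)a_\vartheta$ with $S(0)=0$, and $y$ is a stable filter of $v+d_y$. This cascade gives an input-to-state stability estimate, so $x$ is bounded on its interval of existence.

At $v=S(z)a_\vartheta$, the barrier equals $2+S-\sqrt{S^2+S+1}\ge1$. Concavity in $v$ therefore gives $-(\partial h/\partial v)\eta\ge1-h$. The terms of $\dot h$ that do not contain $N$ are bounded along the solution, say by $c$. For $h<1$ we obtain

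$$\dot h\ge\frac{1-h}{h}-c .$$

Thus $h\ge\min\{h(x(0)),1/(1+c)\}$. The solution stays in a compact subset of $\operatorname{Int}(\mathcal C)$ and is global. ∎

The second lemma describes parameters that a small disturbance can imitate. Fix $\theta^\circ\in\mathbb S$ and $\delta_0\in(0,1/2]$, and put $\delta_k=2^{-k}\delta_0$. Call $(c_k)_{k\ge0}\subset\mathbb R^2$ a *chain* if

$$c_0=\sqrt{1-\delta_0^2}\;\theta^\circ,\qquad (c_{k+1}-c_k)^Tc_k=0,\qquad \|c_{k+1}-c_k\|=\tfrac{\sqrt3}{2}\delta_k .$$

At each step there are two opposite choices for $c_{k+1}-c_k$.

**Lemma 2.** *Every chain satisfies $\|c_k\|^2=1-\delta_k^2$ and converges to some $\theta\in\mathbb S$ with $\|\theta-\theta^\circ\|\le3\delta_0$. For all $j\le k$ and $q\in\mathbb R^2$,*

$$|(\theta-c_k)^Tq|\le9\cdot2^{j-k}\big(\|q\|-c_j^Tq\big). \tag{8}$$

**Proof.** The norm identity follows from Pythagoras' theorem. Summing the steps gives $\|c_l-c_k\|\le\sqrt3\delta_k$ for $l\ge k$. So the chain converges to some $\theta\in\mathbb S$, with $\|\theta-c_k\|\le\sqrt3\delta_k$ and $\|\theta-\theta^\circ\|\le\sqrt3\delta_0+\delta_0^2\le3\delta_0$.

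By homogeneity, assume $\|q\|=1$. Put $\rho=\|q-c_j\|$, so that $1-c_j^Tq=(\rho^2+\delta_j^2)/2$. Expanding $\|\theta\|^2=1$ gives

$$|(\theta-c_k)^Tc_k|=\tfrac12\big|\delta_k^2-\|\theta-c_k\|^2\big|\le\delta_k^2 .$$

Since $\|q-c_k\|\le\rho+\sqrt3\delta_j$,

$$|(\theta-c_k)^Tq|\le\delta_k^2+\sqrt3\delta_k(\rho+\sqrt3\delta_j)\le2^{j-k}\big(4\delta_j^2+\sqrt3\rho\delta_j\big).$$

The last bracket is at most $\frac92(\rho^2+\delta_j^2)$, which proves (8). ∎

The third lemma shows that, under Assumption 2, the ability to reject all bounded disturbances implies tolerance of small errors in $(A,B)$.

**Lemma 3.** *Let Assumptions 1 and 2 hold. Suppose that for every level some controller serves $(A,B)$. Then there are $\epsilon>0$, $M\ge1$ and locally Lipschitz feedbacks $k_D$, $D\ge1$, with the following property. If $\|A'-A\|+\|B'-B\|<\epsilon$, then every $D$-motion of $(A',B')$ under $k_D$ from $x_0\in\operatorname{Int}(\mathcal C)$ satisfies*

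$$\gamma(x(t))\le\max\{\gamma(x_0),\tfrac12\},\qquad \|x(t)\|\le M\big(e^{-t/M}\|x_0\|+D\big). \tag{9}$$

**Proof.** *Step 1: lifting to the cone.* Let $\Pi$ be the orthogonal projection onto $H=\mathcal R[B]^\perp$. The convex cone $\mathcal K+\mathcal R[B]$ is within distance $r$ of every point, so it equals $\mathbb R^n$. Hence $\Pi\mathcal K=H$.

Lift the vectors of a basis of $H$, and their negatives, to $\mathcal K$, and extend linearly on each orthant. This gives a Lipschitz map $\sigma:H\to\mathcal K$ and a constant $L$ with $\Pi\sigma(p)=p$ and $\|\sigma(p)\|\le L\|p\|$.

*Step 2: a stabilizing lift.* We construct $\lambda>0$, a Lipschitz map $\kappa:H\to\mathcal K$ with $\kappa(0)=0$, and a convex, positively homogeneous, positive definite function $W$ on $H$, such that

$$\Pi\kappa(p)=p,\qquad W'\big(p;\Pi A\kappa(p)\big)\le-\tfrac\lambda2W(p). \tag{10}$$

This is trivial if $H=\{0\}$, so assume $H\ne\{0\}$. Put $c=\|A\|(r+L(r+2))$ and $D^*=c+2$. Take a controller that serves $(A,B)$ at level $D^*$. Let $X\subset\mathcal C$ be the set of states visited by its $D^*$-motions from $0$, and let $R=\sup_{x\in X}\|x\|<\infty$. Define

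$$P=\operatorname{conv}(\Pi X)+(\mathbb B\cap H),\qquad \tau=\frac1{\|A\|R+D^*},\qquad\lambda=\frac1{R+1}.$$

We claim that for each $p\in P$ the convex set

$$\Gamma(p)=\{p+\tau\Pi Ax:\ x\in\mathcal K,\ \Pi x=p\}$$

meets $(1-\lambda\tau)P$.

Fix a unit vector $\nu\in H$ and let $s(\nu)=\sup_{p'\in P}\nu^Tp'\le R+1$. Write $p=\sum_j\alpha_j\Pi x_j+p_0$, where the $\alpha_j$ are convex weights, $x_j\in X$ and $p_0\in\mathbb B\cap H$. For each $j$, take a motion ending at $x_j$ and continue it for time $\tau$ with the constant disturbance $D^*\nu$.

Let $\bar x\in\mathcal C$ be the $\alpha$-weighted time average of these continuations. They stay in $X$, and $\Pi B=0$. Therefore

$$p+\tau(\Pi A\bar x+D^*\nu)\in P,\qquad\|\Pi\bar x-p\|\le2 .$$

Choose $x'\in\mathcal K$ with $\|x'-\bar x\|\le r$, and put $x=x'+\sigma(p-\Pi x')$. Then $x\in\mathcal K$, $\Pi x=p$ and $\|A(x-\bar x)\|\le c$. It follows that

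$$\nu^T(p+\tau\Pi Ax)\le s(\nu)-2\tau<(1-\lambda\tau)s(\nu).$$

Since $\nu$ was arbitrary, no hyperplane separates $\Gamma(p)$ from $(1-\lambda\tau)P$. This proves the claim.

The set $P$ is bounded and contains a neighbourhood of $0$ in $H$. Choose a polytope $P'\subset P$ with $(1-\lambda\tau)P\subset(1-\lambda\tau/2)P'$, and let $W$ be its gauge. At each vertex $p$ of $P'$, let $\kappa(p)$ be a point $x$ supplied by the claim. Triangulate $\partial P'$ and extend $\kappa$ linearly on the cone over each simplex, as in Gutman and Cwikel (1986). Then

$$W\big(p+\tau\Pi A\kappa(p)\big)\le(1-\lambda\tau/2)W(p)\quad\text{for all }p\in H,$$

and convexity of $W$ gives (10).

*Step 3: the feedback.* Let $\zeta(x)$ be $x$ minus its nearest point in $\mathcal K$. Assumption 2 gives $\|\zeta(x)\|\le r\gamma(x)$. Define the Lipschitz maps

$$\xi_0(x)=x-\kappa(\Pi x),\qquad \xi_1(x)=\zeta(x)-\sigma(\Pi\zeta(x)).$$

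Both take values in $\mathcal R[B]$, and $\|\xi_1\|\le(1+L)r$ on $\mathcal C$. Both $x-\xi_0$ and $x-\xi_1$ lie in $\mathcal K$, where $\gamma$ vanishes. By convexity,

$$\gamma'(x;-\xi_j)\le-\gamma(x),\qquad j=0,1 . \tag{11}$$

Set

$$k_D(x)=-B^+\big[N_0\xi_0+N_1(D+\|x\|)\xi_1\big].$$

Here $N_1=2L_\gamma(\|A\|+2)$, where $L_\gamma$ is a Lipschitz constant of $\gamma$. The constants $N_0>0$ and $\beta\in(0,1]$ are chosen below.

On $\mathcal C$, $\|k_D\|$ is bounded by a fixed multiple of $D+\|x\|$. Given $N_0$ and $\beta$, we can therefore choose $\epsilon$, independently of $D$, so that the perturbed closed loop on $\mathcal C$ reads

$$\dot x=Ax-N_0\xi_0-N_1(D+\|x\|)\xi_1+\tilde d,\qquad\|\tilde d\|\le2D+\beta\|x\| .$$

By (11), $\dot\gamma\le N_1(D+\|x\|)(\frac12-\gamma)$ almost everywhere. This proves the first part of (9).

The projection $\Pi\dot x$ contains neither feedback term. Using (10), we find a constant $C$, independent of $N_0$, $\beta$ and $D$, such that $W=W(\Pi x)$ satisfies

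$$\begin{aligned}
\dot W&\le-\tfrac\lambda2W+C(\|\xi_0\|+\beta\|x\|+D),\\
\tfrac{d}{dt}\|\xi_0\|&\le-N_0\|\xi_0\|+C(\|x\|+D),\\
\|x\|&\le C(W+\|\xi_0\|).
\end{aligned}$$

Take $\beta=\min\{1,\lambda/(8C^2)\}$ and then $N_0$ large. The function $U=W+\beta\|\xi_0\|$ satisfies $\dot U\le-\lambda U/4+2CD$. It lies between two positive multiples of $\|x\|$, so the second part of (9) follows. ∎

We can now state the main result.

**Theorem 1.** *Consider (2)–(3). Let $D>0$, and let $\Theta\subset\mathbb S$ be any arc of positive length. For all sufficiently large $Z$, the interior initial state $x_0$ given by $z=Z$, $y=0$, $v_0=F(Z)$, $\bar v=0$ has the following properties.*

*(i) If $F(z)=e^{z^2}$, no controller is safe from $x_0$ at level $D$ for all $\theta\in\Theta$.*

*(ii) If $\Lambda D\ge800$, every controller that is safe from $x_0$ at level $D$ for all $\theta\in\Theta$ has an unbounded $D$-motion for some $\theta\in\Theta$.*

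**Proof.** Suppose that a controller is safe from $x_0$ at level $D$ for all $\theta\in\Theta$. Let $\theta^\circ$ be an interior point of the arc. By Lemma 2, we can choose $\delta_0$ so that every chain converges to a point of $\Theta$. Put $\varepsilon=D/20$.

*Step 1: a motion that reveals $\theta$ slowly.* We construct a chain and a motion together, in stages $[t_k,t_{k+1})$ with $t_0=0$. During stage $k$, let $x$ obey the closed-loop equations (2) with $c_k$ in place of $\theta$ and with no disturbance. Define

$$\ell=\sqrt{\|\bar v\|^2+F(z)^2}-c_k^T\bar v,\qquad Q(t)=\int_0^t\ell(s)\,ds .$$

The vector $(c_k,\delta_k)$ has norm one, so the Cauchy–Schwarz inequality gives

$$\ell\ge\delta_kF(z)\ge\delta_k . \tag{12}$$

End stage $k$ when $Q=(k+1)\varepsilon$. Then choose $c_{k+1}$ so that

$$(c_{k+1}-c_k)^T\bar y(t_{k+1})\le0 . \tag{13}$$

To justify this construction, let $\theta$ be the limit of any chain that starts with $c_0,\dots,c_k$. On stage $i\le k$, the trajectory solves (2) for this $\theta$, with

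$$d_z=(\theta-c_i)^T\bar y,\qquad d_y=d_v=0 .$$

We have $\bar y(t)=\int_0^te^{-(t-s)}\bar v(s)\,ds$. On stage $j$, we have $\|\bar v\|-c_j^T\bar v\le\ell$, and the integral of $\ell$ is at most $\varepsilon$. Hence (8) gives

$$|d_z|\le9\varepsilon\sum_{j\le i}2^{j-i}\le18\varepsilon<D .$$

The trajectory is thus a $D$-motion for as long as $Q\le(k+1)\varepsilon$. By (S1) and (S2), it can be continued until the stage ends. This takes finite time by (12).

Induction produces a complete chain. For its limit $\theta\in\Theta$, the whole trajectory is a $D$-motion. If the times $t_k$ had a finite limit, (S1) would make $x$, and hence $\ell$, bounded up to that time. This contradicts $Q(t_k)=k\varepsilon$. So the motion is defined on $[0,\infty)$, and it stays in $\mathcal C$.

*Step 2: two inequalities.* During stage $k$ we have $Q\ge k\varepsilon$. Then (12) gives $\dot Q\ge\delta_02^{-Q/\varepsilon}F(z)$. Integrating, with $c_*=\delta_0(\ln2)/\varepsilon$, we obtain

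$$Q(t)\ge\varepsilon\log_2\Big(c_*\int_0^tF(z(s))\,ds\Big). \tag{14}$$

Next, let $w=y_0-c_k^T\bar y$ on stage $k$, so that $\dot z=-z+w$. The constraint $h\ge0$ gives

$$\dot w=-w+v_0-c_k^T\bar v\ge-w+\ell-2 .$$

We have $w(0)=0$, and the jumps of $w$ are nonnegative by (13). Therefore

$$z(t)\ge Ze^{-t}-2+\int_0^t(t-s)e^{-(t-s)}\ell(s)\,ds . \tag{15}$$

Inequality (14) says that a large $z$ forces a large $Q$, and (15) says that growth of $Q$ forces a large $z$. We now iterate them, using that $F$ is nondecreasing on $[0,\infty)$.

*Step 3: proof of (i).* Put $Z_0=Z/e-2$. On $[0,1]$, (15) gives

$$z(t)\ge g(t):=Z_0+e^{-1}\int_0^tQ(s)\,ds,$$

and $g$ is nondecreasing. Let $s_n=1-2^{-n}$ and $Z_n=4^nZ_0$. We show by induction that $g(s_n)\ge Z_n$. This holds for $n=0$.

Suppose it holds for $n$. Then $z\ge Z_n$ on $[s_n,1]$, and (14) gives

$$Q(s_n+2^{-n-2})\ge\varepsilon\log_2\big(c_*2^{-n-2}e^{Z_n^2}\big)\ge\varepsilon Z_n^2 .$$

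The last inequality holds for all $n$ once $Z$ is large, because $\log_2e>1$. If also $\varepsilon Z_0\ge16e$, then

$$g(s_{n+1})\ge e^{-1}2^{-n-2}\varepsilon Z_n^2\ge4Z_n .$$

Thus $z$ is unbounded on $[0,1)$. This contradicts the continuity of the motion on $[0,\infty)$.

*Step 4: proof of (ii).* Since $\varepsilon\Lambda/(28\ln2)>2$, there is $Q^*\ge56$ such that

$$\varepsilon\log_2\big(c_*F(q/28-2)\big)\ge2q\qquad\text{for all }q\ge Q^* . \tag{16}$$

Put $Q_n=Q(2n+1)$ and $Q_{-1}=0$. On $[0,1]$ we have $z\ge Z/e-2$, so (14) gives $Q_0\ge Q^*$ for large $Z$.

Suppose that $Q_n\ge\max\{Q^*,2Q_{n-1}\}$. Since $se^{-s}\ge1/14$ for $s\in[1,4]$, (15) gives

$$z(t)\ge\frac{Q_n-Q_{n-1}}{14}-2\ge\frac{Q_n}{28}-2,\qquad t\in[2n+2,2n+3].$$

By (14) and (16), $Q_{n+1}\ge2Q_n$. Induction gives $Q_n\ge2^nQ^*$, and so $z$ is unbounded. ∎

**Remark 2.** Shen et al. (2024) observe that a conflict between a CLF and a CBF can make Lyapunov-based estimates diverge, and they cure this by changing the identifier. Under disturbances, Theorem 1 shows that such a conflict can defeat every identifier. In (2), the direction $\theta$ is observed only through the harm that a misaligned $\bar v$ does to $z$. Each halving of the uncertainty costs an amount proportional to $D$, and the constraint demands on the order of $\ln F(z)$ halvings.

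The underlying fact is that on a circle both the loss and the observed signal are quadratic in the angular error. This is known from lower bounds for linear bandits (Dani et al., 2008; Rusmevichientong and Tsitsiklis, 2010). The failure here is global, since $Z$ depends on $D$ and on the arc.

The next theorem shows that the product $\Lambda D$ is the right quantity.

**Theorem 2.** *Consider (2)–(3). Suppose that $D=0$, or that $D>0$ and $\Lambda D\le1/70$. Then the controller (4)–(5) serves the plant at level $D$ for every $\theta\in\mathbb S$, and each motion has finitely many triggers.*

**Proof.** On $[\tau_i,\tau_{i+1})$, the closed loop is that of Lemma 1 for $\vartheta=\hat\theta_i$, with $(\hat\theta_i-\theta)^T\bar y$ added to $d_z$. For $i=0$, this term is bounded by the definition of $\tau_1$.

For $i\ge1$, both $\hat\theta_i$ and $\theta$ belong to $\Theta(\tau_i)$. Since $\bar y$ is continuous, $|(\hat\theta_i-\theta)^T\bar y|\le2D$ on $[0,\tau_i]$. Also $\|\hat\theta_i-\theta\|\le2$. Hence

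$$|(\hat\theta_i-\theta)^Tq|\le2\mu\qquad\text{for all }q\in Y_i . \tag{17}$$

On $[\tau_i,\tau_{i+1})$, the added term is therefore at most $8\mu$, and Lemma 1 applies with $D'=9\mu$. In particular, the solution exists and stays in $\operatorname{Int}(\mathcal C)$ up to each trigger.

We count triggers by determinant doubling (Awerbuch and Kleinberg, 2008). Let $\Delta_i\ge\mu^2$ be the maximum of $|\det[q,q']|$ over $q,q'\in Y_i$. For a maximizing pair, write $\bar y(\tau_{i+1})=\alpha q+\alpha'q'$. This point is not interior to $4Y_i$, so $|\alpha|+|\alpha'|\ge4$. It follows that $\Delta_{i+1}\ge2\Delta_i$. Thus, if $\tau_{n+1}$ is finite,

$$2^n\mu^2\le\max\Big\{\mu,\ \max_{t\le\tau_{n+1}}\|\bar y(t)\|\Big\}^2 . \tag{18}$$

*Case 1: $D>0$.* Here $\mu=D$. By (7), on each interval with $i\ge1$, $\|\eta\|$ is at most $10D$ plus a function whose integral is at most $\sqrt2D$. By (17), $w$ jumps by at most $10D$ at each trigger after $\tau_1$.

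The filter equations for $w$, $z$ and $\bar y$ then give, on $[0,\tau_{n+1}]$ with $n\ge1$,

$$|w|,\ |z|\le c+12Dn,\qquad\|\bar y\|\le c\,n\,F(c+12Dn)^2,$$

where $c$ depends only on $x_0$ and $D$. Substituting into (18) yields

$$n\ln2\le48\Lambda Dn+o(n).$$

Since $48/70<\ln2$, the number of triggers is bounded in terms of $x_0$, $D$ and $F$. Finitely many applications of Lemma 1 now give a bound on $x$ that is uniform over all motions from $x_0$.

*Case 2: $D=0$.* For $i\ge1$, the vector $\hat\theta_i-\theta$ is orthogonal to the span of $\bar y([0,\tau_i])$. The estimate can change at $\tau_{i+1}$ only if this span has grown. So it changes at most twice after $\tau_1$. Lemma 1 bounds $x$ between changes, and (18) then bounds the number of triggers.

In both cases the last interval is infinite, which gives (S1). Local existence for differential equations gives (S2). ∎

Finally, under Assumption 2 the obstruction cannot occur.

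**Theorem 3.** *Let $\mathcal C$ satisfy Assumption 2, and fix the input dimension $m$. There is one controller of the form (6) such that, for every $(A,B)$ satisfying Assumption 1, the following are equivalent.*

*(a) For every $D$, some controller, which may depend on $(A,B,D)$, serves $(A,B)$ at level $D$.*

*(b) The controller (6) serves $(A,B)$ at every level.*

*When these hold, for each $D$ there are constants $J$ and $M$, depending on $(A,B,D)$, such that every $D$-motion from $x_0\in\operatorname{Int}(\mathcal C)$ has at most $J$ triggers and satisfies*

$$1-\gamma(x(t))\ge2^{-J-1}\min\{1-\gamma(x_0),\tfrac12\},\qquad\|x(t)\|\le M\big(e^{-t/M}\|x_0\|+1\big). \tag{19}$$

**Proof.** Clearly (b) implies (a). Around each pair satisfying Assumption 1 and (a), Lemma 3 provides an open ball of plants. By Lindelöf's theorem, countably many of these balls cover all such pairs. Let the list $(k_i,M_i,D_i)$ consist of the feedbacks and constants of these balls, for all positive integer levels. The list depends only on $\mathcal C$ and $m$.

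Fix $D$ and a plant satisfying Assumption 1 and (a). Choose an index $J$ whose ball contains the plant and for which $D_J\ge D$.

Neither equality in (6) holds at $t=\tau_i$, so $\tau_{i+1}>\tau_i$. Until $\tau_{i+1}$, the state stays in a compact subset of $\operatorname{Int}(\mathcal C)$, so the solution exists up to that time. If index $J$ is reached, (9) shows that no further trigger occurs. There are therefore at most $J$ triggers, and the solution is global.

Each interval loses at most half of the margin $\min\{1-\gamma,\frac12\}$, which gives the first bound in (19). Composing at most $J+1$ envelopes from (6) gives the second. Condition (S2) follows from local existence. ∎

**Remark 3.** The plant (2)–(3) satisfies Assumption 1, and it satisfies (a) by Lemma 1. Theorem 1 thus shows that Theorem 3 is false for general convex sets. Theorem 3 is an existence result: it gives no useful bound on $J$, and the inputs may be large. For known linear plants, safe stabilizing linear feedbacks are characterized by Mestres et al. (2026).

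**Remark 4.** Ho et al. (2021) obtain robust adaptive guarantees from nominal controllers that tolerate a fixed parameter error. Lemma 3 derives such a tolerance from the geometry of the safe set. Theorem 1 shows that it does not follow from convexity and input-to-state stability alone. Saligrama (2026) gives information-theoretic lower bounds on the regret of safe controllers, whereas in Theorem 1(i) no safe controller exists.

## 5. Illustrative Examples

**Adaptive cruise control.** Consider a linear-drag version of the example in Shen et al. (2024):

$$\dot x_1=-x_2+d_1,\qquad\dot x_2=-\theta_1x_2+\theta_2u+d_2,\qquad\theta_2\ne0 .$$

Here $x_1$ is the gap error, $x_2$ is the speed error, and $d_1$ represents variations in the leader's speed. The headway constraint is $c+s\ge0$, where $s=x_1-k_dx_2$ and $c,k_d>0$. This half-plane satisfies Assumptions 1 and 2.

With known parameters, choose $u$ so that $\dot s=-Ns+d_1-k_dd_2$, with $N>(1+k_d)D/c$. The constraint then holds. The equation $\dot x_1=-(x_1-s)/k_d+d_1$ shows that the state is bounded.

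By Theorem 3, one controller maintains the headway and bounds the state for every $\theta_1$, every nonzero $\theta_2$ of either sign, and every bounded disturbance.

**The plant (2)–(3).** For each constraint below, the plant can be served at every level if $\theta$ is known. It can also be served with unknown $\theta$ if $D=0$. With unknown $\theta\in\mathbb S$ and a known bound $D>0$, Theorems 1 and 2 give the following.

| $F(z)$ | Outcome |
|---|---|
| $1+z^2$ | Served by (4)–(5) for every $D$ |
| $\cosh z$ | Served if $D\le1/70$; cannot be served if $D\ge800$ |
| $e^{z^2}$ | For every $D$, no controller is safe from all interior initial states |

## 6. Conclusion

A stable linear plant, a convex safe set, a common CBF and safe input-to-state stabilizability for each parameter do not together imply that a safe adaptive controller exists. An arbitrarily small disturbance can make learning more costly than the constraint allows. For the family (2)–(3), the transition occurs when $\Lambda D$ is of order one. For polyhedra and the other sets of Assumption 2, one controller serves every plant that satisfies Assumption 1 and can be served at every level with a known model.

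The exact critical value of $\Lambda D$ is not determined here. We also leave open whether the obstruction can occur for convex semialgebraic safe sets, or when the safe set and the parameter set are both convex.
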